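\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\BA}{\mathfrak{B}}
\newcommand{\WA}{\mathfrak{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\EqFac}{EqFac}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Existential Definitions of Properties of the Tribonacci Word,\\
and a Dichotomy for Pisot Numeration Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every relation recognized by a finite automaton in Tribonacci
representation has an existential definition in terms of addition, the set
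of Tribonacci numbers, and the letters of the Tribonacci word. In particular,
this holds for every first-order property of that word. The existential
theory of this structure is PSPACE-complete, while its Fibonacci counterpart
is NP-complete. More generally, consider a numeration system whose recurrence
is given by the minimal polynomial of a Pisot number $\beta$. We prove that
its B\"uchi arithmetic is model complete if and only if $\beta$ is neither an
integer nor a quadratic unit. The existential theory is PSPACE-complete in
that case and NP-complete otherwise. The case of integer $\beta$ was known.
\end{abstract}

\section{Definability}
\label{intro}

A relation on $\N$ is recognized by a finite automaton in base $k$ exactly
when it is definable in B\"uchi arithmetic $\langle\N,+,V_k\rangle$, where
$V_k(n)$ is the largest power of $k$ dividing $n$; see \cite{BHMV}.
Bruy\`ere and Hansel \cite{BH} extended this to Pisot numeration systems.
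Mousavi and Shallit \cite{MS} implemented the resulting decision procedure
for the Tribonacci numbers $1,2,4,7,13,\ldots$, and applied it to the
Tribonacci word ${\bf T}=0102010\cdots$, the fixed point of $0\to01$,
$1\to02$, $2\to0$. Several predicates that had worked for the Fibonacci word
exhausted their memory. Even equality of factors,
\[
\EqFac(i,j,n):\qquad \forall t<n\quad {\bf T}[i+t]={\bf T}[j+t],
\]
leads to an intermediate automaton of more than $3\cdot10^8$ states when it
is evaluated as written \cite{KSS}.

This experience suggests two questions. Is the Tribonacci problem harder
than the Fibonacci problem for every algorithm, or only for this one? And
since the cost comes from alternating quantifiers, how many alternations are
needed to express a property of $\bf T$?

For integer bases the corresponding questions have been answered. Villemaire
\cite{V} showed that three blocks of quantifiers suffice. Haase and
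R\'o\.zycki \cite{HR} showed that two suffice and that one does not.
Gu\'epin, Haase, and Worrell \cite{GHW} proved that the existential theory is
NP-complete, and Nieuwveld \cite{Ni} recently showed that it remains
decidable with two coprime bases. Starchak \cite{St} obtained existential
definitions of all recognizable relations by using a stronger primitive, the
digitwise minimum of two numbers. We will see that Fibonacci representation
behaves like an integer base, and that Tribonacci representation does not.

Let $\beta$ be a Pisot number, that is, a real algebraic integer greater than
$1$ whose other conjugates lie inside the unit circle. A {\it Pisot
numeration system} with base $\beta$ is a strictly increasing sequence of
integers $U=(U_k)_{k\ge0}$, with $U_0=1$, that satisfies the linear
recurrence given by the minimal polynomial of $\beta$. A relation is {\it
recognizable} if a finite automaton accepts the greedy $U$-representations of
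its tuples, padded with zeros. An infinite word $\bf x$ over a finite
alphabet is {\it $U$-automatic} if the positions of each letter form a
recognizable set. Let $V_U(n)$ be the least $U_k$ occurring in the greedy
representation of $n$, with $V_U(0)=1$. We study the structures
\[
\BA_U=\langle\N,+,V_U\rangle\qquad\text{and}\qquad
\WA_{\bf x}=\langle\N,+,U,{\bf x}\rangle .
\]
In the second, $U$ stands for the set $\{U_k:k\ge0\}$ and $\bf x$ for the
unary predicates ${\bf x}[n]=a$. All our structures also contain $0$, $1$,
and $<$. Call a structure {\it $\exists$-complete} if every recognizable
relation is defined in it by an existential formula. In statements about
complexity the structure is fixed, and integer coefficients are written in
binary.

\begin{theorem}
\label{trib}
For Tribonacci representation, the structures $\WA_{\bf T}$ and
$\langle\N,+,\EqFac\rangle$ are $\exists$-complete, and their existential
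theories are PSPACE-complete. For Fibonacci representation and the Fibonacci
word $\bf f$, the structure $\WA_{\bf f}$ is not $\exists$-complete, and its
existential theory is NP-complete.
\end{theorem}

Thus every first-order predicate about $\bf T$, however many quantifiers it
has, is equivalent to an existential one built from addition and equality of
factors. The dividing line can be drawn for all Pisot systems. Call $\beta$
{\it exceptional} if it is an integer or a quadratic unit.

\begin{theorem}
\label{main}
Let $U$ be a Pisot numeration system with base $\beta$.
\begin{itemize}
\item[(a)] If $\beta$ is not exceptional, then $\BA_U$ is $\exists$-complete
and its existential theory is PSPACE-complete.
\item[(b)] If $\beta$ is exceptional, then $\BA_U$ is not $\exists$-complete
and its existential theory is NP-complete.
\end{itemize}
\end{theorem}

A theory is model complete when every formula is equivalent to an existential
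one. So the theory of $\BA_U$ is model complete exactly in case (a). For
integer $\beta$, part (b) is the content of \cite{HR,GHW}.

For the bases in case (a) we also determine which words can take the place of
$\bf T$. A set $S\subseteq\N$ is {\it sparse} if it has $(\log N)^{O(1)}$
elements below $N$.

\begin{theorem}
\label{words}
Let $U$ be a Pisot numeration system whose base is not exceptional, and let
$\bf x$ be $U$-automatic. Then $\WA_{\bf x}$ is $\exists$-complete if and
only if there is no $p\ge1$ for which $\{n:{\bf x}[n]\ne{\bf x}[n+p]\}$ is
sparse. In that case its existential theory is PSPACE-complete.
\end{theorem}

The condition holds whenever $\bf x$ has finite critical exponent, or is
uniformly recurrent and not periodic. The closest earlier result we know is
due to Bell, Block Gorman, and Schulz \cite{BBS}: a $k$-automatic set is
either definable from addition and the powers of $k$, or defines all
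$k$-automatic sets. Their definitions use arbitrary quantifiers, and by
\cite{HR} they cannot all be made existential.

The idea behind the positive results is geometric. The Fibonacci word codes a
rotation by means of intervals, whereas $\bf T$ codes a rotation by means of
the Rauzy fractal \cite{Ra}, whose boundary is large (compare Bowen
\cite{Bo}). An existential formula can say that an integer lies near this
boundary, and thereby constrain all of its digits at once. The proof does not
use the fractal itself. Section~\ref{count} measures the boundary by a
counting argument, and Section~\ref{exist} shows that any large boundary can
simulate automata. Section~\ref{conseq} draws the consequences, and
Section~\ref{except} treats the exceptional bases.

\section{Pisot representation}

Let $P(X)=\sum_{i=0}^d a_iX^i$, with $a_d=1$, be the minimal polynomial of
$\beta$. Its roots are $\beta=\beta_1,\ldots,\beta_d$. Put
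$\rho=\max_{i>1}|\beta_i|$, with $\rho=0$ if $d=1$. For $d\ge2$ we have
$\beta\rho^{d-1}\ge|a_0|\ge1$, with $\beta\rho=|a_0|$ when $d=2$. Hence
\[
\text{$\beta$ is not exceptional}\iff\beta\rho>1 .
\]
Also $\Q(\beta^p)=\Q(\beta)$ for all $p\ge1$, since $\beta_i^p\ne\beta^p$
for $i>1$.

Let $\lambda:\Q(\beta)\to\Q$ be the $\Q$-linear map with
$\lambda(\beta^k)=U_k$ for $k\ge0$. It has the form
$\lambda(z)=\operatorname{Tr}(cz)$ for some positive $c\in\Q(\beta)$. So
$U_k=\sum_i c_i\beta_i^k$, where the conjugates $c_i$ of $c$ are nonzero,
and $\lambda(z\beta^k)=cz\beta^k+O(\rho^k)$ for fixed $z$. We will use the
following consequence several times.
\begin{quote}
{\it Separation.} Fix a finite set $F\subset\Q(\beta)$ and a constant $B$.
If $L$ is large enough and $z_1,\ldots,z_m\in F$ are not all zero, then
$\sum_{i=1}^m\lambda(z_i\beta^{Li})$ exceeds $B$ in absolute value and has
the sign of the last nonzero $z_i$.
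\end{quote}

We write words with the {\it least} significant digit first. For a word
$w=w_0\cdots w_{k-1}$ with integer digits, put $[w]=\sum w_iU_i$ and
$v(w)=\sum w_i\beta^i$. Let $H_j$ be the set of $n\in\N$ whose greedy digits
in positions $0,\ldots,j-1$ are zero. Every $n\in\N$ is $h+m$ with $h\in H_j$
and $0\le m<U_j$. Writing $\|\cdot\|$ for the distance to the nearest
integer, we have $\|\beta U_k\|\le|\beta U_k-U_{k+1}|=O(\rho^k)$. Therefore,
over any fixed finite alphabet,
\begin{equation}
\label{bohr}
\|\beta\,[0^kw]\|=O(\rho^k)\quad\text{uniformly in $w$.}
\end{equation}

We use two known facts \cite{FS,BH}. The recognizable relations are exactly
those definable in $\BA_U$. And if $S\subseteq\N$ is recognizable and
$\Sigma\subset\Z$ is finite, then $\{w\in\Sigma^*:[w]\in S\}$ is regular,
because normalization can be done by a finite automaton.

We abbreviate ``existentially definable'' to {\it $\exists$-definable}. In
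formulas we allow negative integers, coded as differences, and rational
coefficients. An index $k$ is always represented by the number $U_k$.

\begin{lemma}
\label{basic}
The following are $\exists$-definable in $\langle\N,+,U\rangle$, using the
predicate $U$ only positively:
\begin{itemize}
\item[(a)] the map $U_k\mapsto U_{k+1}$, and hence
$U_k\mapsto\lambda(z_0+z_1\beta^k)$ for fixed $z_0,z_1\in\Q(\beta)$;
\item[(b)] the set $\{U_k:k\equiv r\pmod m\}$, for fixed $r$ and $m$;
\item[(c)] the map $U_k\mapsto[\tau_0\cdots\tau_{k-1}]$, for a fixed periodic
sequence of integers $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a rational $r$ with $\beta<r<\beta^2$. For large $k$, the only term
of $U$ in $(U_k,rU_k)$ is $U_{k+1}$. The number $\lambda(z_1\beta^k)$ is a
fixed rational combination of $U_k,\ldots,U_{k+d-1}$.

(b) We may replace $m$ by a large multiple. The norm of $\beta^m-1$ is
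asymptotic to $\beta^m$ in absolute value, while that of $\beta^g-1$ is
nonzero and $O(\beta^{m/2})$ for $1\le g\le m/2$. So $\beta$ has order
exactly $m$ modulo $(\beta^m-1)\Z[\beta]$, and $k\equiv r$ if and only if
$\beta^k-\beta^r$ lies in this ideal. The linear map
$z\mapsto(\lambda(z\beta^i))_{0\le i<d}$ is injective, so this says that
$(U_k,\ldots,U_{k+d-1})$ lies in a fixed coset of a lattice.

(c) On each residue class of $k$ modulo the period, $v(\tau_0\cdots
\tau_{k-1})$ has the form $z_0+z_1\beta^k$.
\end{proof}

To discuss digits without keeping track of carries, we use the compact group
\[
\G=\Bigl\{y\in(\R/\Z)^{\Z}\ :\ \sum_{i=0}^d a_iy_{j-i}=0
\text{ for all $j$}\Bigr\},
\]
with the shift $(\sigma y)_j=y_{j+1}$ and the metric
$\dist(y,\tilde y)=\sum_j2^{-|j|}\|y_j-\tilde y_j\|$. The coding of $\G$ that
follows is the standard one by a homoclinic point; see Schmidt \cite{Sc}. Put
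$\kappa=\beta P'(\beta)>0$, and for $s\in\R$ define
\[
\varphi(s)=\bigl(s\beta^{-j}/\kappa \bmod 1\bigr)_{j\in\Z}.
\]
Then $\varphi:\R\to\G$ is a continuous injective homomorphism, and
$\sigma\varphi(s)=\varphi(s/\beta)$. The trace of $z/P'(\beta)$ is an integer
for all $z\in\Z[\beta]$. So, with $\theta=\max(\rho,1/\beta)$,
\begin{equation}
\label{decay}
\|\varphi(\beta^i)_j\|=O(\theta^{|i-j|}).
\end{equation}
For a bounded sequence $\alpha\in\Z^\Z$ we can therefore define
$\Phi(\alpha)=\sum_i\alpha_i\varphi(\beta^i)$. The map $\Phi$ is additive,
commutes with the shift, and is continuous on sequences over a finite
alphabet. For an integer $n$ put $\psi(n)=\varphi(n/c)$. Over a fixed finite
alphabet we have $[w]/c=v(w)+O(1)$, and so
\begin{equation}
\label{approx}
\bigl\|\psi([\alpha_0\cdots\alpha_{k-1}])_j-\Phi(\alpha)_j\bigr\|
=O(\theta^j+\theta^{k-j})\qquad(0\le j\le k).
\end{equation}

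The next lemma recovers digits from points of $\G$. Put
$\eta=1/\sum_i|a_i|$.

\begin{lemma}
\label{round}
To each $s\in\R$ one can assign integers $w_j(s)$, $j\in\Z$, with
$|w_j(s)|\le1/\eta$, so that the following hold.
\begin{itemize}
\item[(a)] We have $s=\sum_jw_j(s)\beta^j$ and $\Phi(w(s))=\varphi(s)$. If
$\|\varphi(s)_{j-i}\|<\eta$ for $0\le i\le d$, then $w_j(s)=0$.
\item[(b)] If $y\in\G$ and $\|y_j\|<\eta$ for all $|j|\ge R$, then
$y=\varphi(s)$ for some $s$ with $w_j(s)=0$ for $|j|>R+d$.
\item[(c)] For each $C$ there is an integer $D(C)$ with this property. If
$k>d$ and $n$ is an integer with $|n|\le CU_k$, then $n=[w]$ for a word $w$
of length $k$ with digits bounded by $D(C)$ and with $w_j=w_j(n/c)$ for
$0<j<k-d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $e_j\in[-\frac12,\frac12)$ represent $\varphi(s)_j$, and put
$w_j(s)=-\sum_ia_ie_{j-i}$. These are integers, they obey the bound, and they
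vanish when stated. Put $E(m)=\sum_{j\le m}e_j\beta^j$. For large $j$ we have
$e_j\beta^j=s/\kappa$, so for large $m$
\[
\sum_{j\le m}w_j(s)\beta^j=-\sum_ia_i\beta^i\bigl(E(m)-is/\kappa\bigr)
=s\beta P'(\beta)/\kappa=s .
\]
Continuity of $\varphi$ gives $\Phi(w(s))=\varphi(s)$.

(b) For $j\ge R+d$ the representatives $e_j$ of $y_j$ satisfy
$\sum_ia_ie_{j-i}=0$ exactly. So they are a linear combination of the
sequences $\beta_i^{-j}$, and, being bounded, a multiple of $\beta^{-j}$.
Thus $y_j=\varphi(s)_j$ for some $s$ and all large $j$. Since $a_d=1$, any
$d$ consecutive coordinates of a point of $\G$ determine all earlier ones.
Hence $y=\varphi(s)$, and (a) applies.

(c) The digits $w_j(n/c)$ vanish beyond position $k+O(1)$. Using the
recurrence, fold those in positions $\ge k$ into positions $k-d,\ldots,k-1$.
The integer $n-\sum_{j\ge1}w_j(n/c)U_j$ is bounded; use it as the digit
$w_0$.
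\end{proof}

\section{Counting transient states}
\label{count}

We need two alphabets. Choose an integer $D_0$ with
$2U_k+U_{k+1}\le D_0U_{k-1}$ for all $k\ge1$, and put
\[
\Sigma_0=\{-D_0,\ldots,D_0\},\qquad N_k=D_0(U_0+\cdots+U_{k-1}).
\]
By induction, the values $[w]$ with $w\in\Sigma_0^k$ are exactly the integers
in $[-N_k,N_k]$. Choose $C_0$ with $N_k+U_k\le C_0U_k$ for all $k$, and put
$\Sigma=\{-D,\ldots,D\}$, where $D=\max(D_0,D(C_0))$.

Let $S\subseteq\N$ be recognizable. Consider the minimal complete DFA for
$\{w\in\Sigma^*:[w]\in S\}$, with state set $Q$ and initial state $q_0$. By
minimality, the state reached on $w$ depends only on $n=[w]$ and $k=|w|$; we
call it $q(n,k)$. A {\it sink} is a strongly connected component that no
transition leaves. A state is {\it transient} if it lies in no sink. Our
measure of the boundary of $S$ is
\[
t_S(k)=\#\{n\in\Z\ :\ |n|\le N_k\text{ and $q(n,k)$ is transient}\}.
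\]
We bound it below by the Cassini determinant
$\Delta_k=U_{k+1}^2-U_kU_{k+2}$. This is $0$ in an integer base and $\pm1$
for the Fibonacci numbers. For the Tribonacci numbers it begins
$0,2,-3,1,4,-8,5,7,-20$.

\begin{theorem}
\label{cassini}
Suppose that $\beta$ is not exceptional. Let $S$ be recognizable and not
sparse, and suppose that $\beta S$ is not dense modulo $1$. Then $t_S(k)$ is
not bounded by a polynomial in $k$.
\end{theorem}

\begin{proof}
Suppose it is. Since $S$ is not sparse, some accepting state lies in a sink.
Let $w$ lead to that state. For every $w'\in\Sigma_0^m$ there is a word $w''$
of length less than $|Q|$ with $[ww'w'']\in S$. Every integer in
$[-N_{|w|+m},N_{|w|+m}]$ is within a bounded distance of some $[ww']$, and
there are boundedly many choices of $w''$. So $S$ has $\Omega(\beta^m)$
elements of size $O(\beta^m)$. It follows that
\begin{equation}
\label{dense}
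\#\bigl(S\cap[0,U_k)\bigr)=\Omega(U_k)\quad\text{for all large $k$.}
\end{equation}

Let $I$ be the middle third of an open arc of $\R/\Z$ that misses $\beta S$.
By \eqref{bohr}, if $k$ is large and $\beta n\in I$, then $q(n,k)$ is the
dead state, from which nothing is accepted.

Put $G=U_k+U_{k+1}$ and $m_t=\lfloor tU_{k+1}/G\rfloor$, and consider the walk
\[
h_t=tU_{k+1}-m_tG\in[0,G)\qquad(t\ge0).
\]
Each step is $+U_{k+1}$ or $-U_k$. With $r_k=\beta U_k-U_{k+1}$, we have
$U_kr_{k+1}-U_{k+1}r_k=\Delta_k$. So $\beta h_t$ is congruent modulo $1$ to
\[
g_t=tr_{k+1}-m_t(r_k+r_{k+1})=t\Delta_k/G+O(\rho^k).
\]
Let $k$ be large with $\Delta_k\ne0$, and put $T=\lceil2G/|\Delta_k|\rceil$.
The real numbers $g_t$ move in steps of size $O(\rho^k)$, with $g_0=0$ and
$|g_T|>1$. Hence for each $n$ there is a $t\le T$ with $\beta(n+h_t)\in I$.

Take $n\in S\cap[0,U_k)$ and such a $t$. The numbers $n+h_0,\ldots,n+h_t$ lie
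in $[0,N_k]$. Of the states $q(n+h_i,k)$, the first is accepting and the last
is dead. Two consecutive ones have a common successor: read $01$ or $(-1)0$
from the first, and $00$ from the second. If none were transient, they would
all lie in one sink, which is impossible because the dead state is a sink by
itself. So one of them is transient. A given integer equals $n+h_i$ for at
most $T+1$ values of $n$, and \eqref{dense} yields
\[
t_S(k)=\Omega\bigl(U_k/(T+1)\bigr)=\Omega\bigl(\min(|\Delta_k|,U_k)\bigr).
\]
Finally,
\[
\Delta_k=-\sum_{i<j}c_ic_j(\beta_i-\beta_j)^2(\beta_i\beta_j)^k .
\]
All coefficients are nonzero, the numbers $\beta\beta_j$ are distinct, and
the other products lie inside the unit circle. Hence
$\limsup|\Delta_k|^{1/k}=\beta\rho>1$, a contradiction.
\end{proof}

\section{Existential definitions of recognizable relations}
\label{exist}

This section is devoted to the following result.

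\begin{theorem}
\label{master}
If $S\subseteq\N$ is recognizable and $t_S(k)$ is not bounded by a
polynomial, then $\langle\N,+,U,S\rangle$ is $\exists$-complete.
\end{theorem}

From the transient states we build a closed set $X\subset\G$, and show that
there are only finitely many ways to translate an open piece of $X$ into $X$,
up to torsion. These translations serve as digits. Finitely many membership
tests then force an integer to consist of such digits, placed $L$ positions
apart. Integers of this kind can encode the runs of any automaton.

\subsection{The limit set}

Put $p=|Q|!$. Form the graph with an edge labelled $a$ from $(q,r)$ to
$(qa,r+1)$, for $q\in Q$, $r\in\Z/p\Z$, and $a\in\Sigma_0$. Keep only the
vertices reachable from the {\it initial vertex} $(q_0,0)$. We call $r$ the
{\it phase} of $(q,r)$. A strongly connected component is {\it rigid} if any
two paths in it with the same length and the same endpoints have labels with
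the same value $v$.

Suppose all components consisting of transient states were rigid. The value
of a path of length $k$ from the initial vertex to a transient state would
then be determined by its last vertex, the edges on which it changes
component, and the times of those changes. This would bound $t_S(k)$ by a
polynomial. So there is a non-rigid component $\Gamma$ consisting of
transient states. Choose it so that every other component from which $\Gamma$
can be reached is rigid. Let $\Gamma^+$ be the subgraph on all vertices from
which $\Gamma$ can be reached.

The period of a strongly connected graph on at most $|Q|$ vertices divides
$p$. Hence each vertex of $\Gamma$ lies on closed paths whose lengths are all
the large multiples of $p$. We may therefore fix a multiple $\ell$ of $p$
with the following property.
\begin{quote}
{\it Joining.} Each vertex of phase $0$ in $\Gamma$ can be reached, from any
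such vertex and from the initial vertex, by a path of any length
$\ell'\ge\ell$ divisible by $p$.
\end{quote}

A {\it run} is a bi-infinite path whose vertex at time $i$ has phase $i$. Its
label is $\alpha\in\Sigma_0^\Z$, where $\alpha_i$ is read between times $i$
and $i+1$, and its {\it image} is $\Phi(\alpha)$. Let $X$ and $X^+$ be the
sets of images of runs in $\Gamma$ and in $\Gamma^+$. Both are compact and
invariant under $\sigma^{\pm p}$.

\begin{lemma}
\label{limit}
\begin{itemize}
\item[(a)] $X\ne\G$.
\item[(b)] There are a nonempty relatively open set $W\subseteq X$ and a real
$s\ne0$ with $W+\varphi(s)\subseteq X$.
\item[(c)] If $W'\subseteq X$ is relatively open, $h\in\G$, and
$W'+h\subseteq X^+$, then $W'+h\subseteq X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Treating the states one after another, we find a word $u\in\Sigma^*$ that
takes every state into a sink. We claim that $\varphi(v(u))\notin X$. Suppose
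it is the image of a run in $\Gamma$ with label $\alpha$. For a large
multiple $j$ of $p$, joining gives a word $w\in\Sigma_0^{2j}$ that leads to a
transient state and has $w_i=\alpha_{i-j}$ for $\ell\le i<2j$. Put
$n=[w]-[0^ju]$. For large $j$ we have $|n|\le C_0U_{2j}$ and, by
\eqref{decay} and \eqref{approx}, $\|\psi(n)_i\|<\eta$ for
$j-d\le i<j+|u|$. By Lemma~\ref{round}, $n$ is the value of a word in
$\Sigma^{2j}$ with zeros in positions $j,\ldots,j+|u|-1$. Write $u$ into
those positions. The resulting word leads into a sink, yet it has the same
length and value as $w$, a contradiction.

(b) Since $\Gamma$ is not rigid, there is a multiple $\ell_1$ of $p$ such
that any two of its vertices of phase $0$ are joined by two paths of length
$\ell_1$ with different values $v$. So each run in $\Gamma$ can be altered
between times $0$ and $\ell_1$ so that its image changes by $\varphi(s)$,
where $s$ belongs to a fixed finite set of nonzero reals. Thus finitely many
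closed sets $X\cap(X-\varphi(s))$ cover $X$, and one has nonempty interior in
$X$.

(c) The same alteration at time $-jp$ changes the image by
$\varphi(s\beta^{-jp})$, which is nonzero and tends to $0$. So $X$ has no
isolated points. By joining, the $\sigma$-periodic points are dense in $X$.

In a rigid component, $v(\alpha_{-m}\cdots\alpha_{m-1})$ takes a number of
values bounded independently of $m$. So the runs contained in rigid
components have only finitely many images; let $\Pi$ be the set of these. A
run in $\Gamma^+$ that is not contained in $\Gamma$ spends its distant past
in a rigid component. Hence $\dist(\sigma^{-jp}y,\Pi)\to0$ as $j\to\infty$,
for each $y\in X^+\setminus X$.

Suppose $t,\tilde t\in W'$ are periodic, and neither $t+h$ nor $\tilde t+h$
is in $X$. Then $\sigma^{-jp}(t-\tilde t)$ approaches the finite set
$\Pi-\Pi$, and by periodicity $t-\tilde t\in\Pi-\Pi$. So $t+h\in X$ for all
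but finitely many periodic $t\in W'$. These $t$ are dense in $W'$, and $X$ is
closed.
\end{proof}

\subsection{Translations of the limit set}

Fix $W$ as in Lemma~\ref{limit}(b), and define
\[
Y=\{y\in\G:X+y\subseteq X\},\quad
K=\{h\in\G:W+h\subseteq X\},\quad
Z=\{s\in\R:\varphi(s)\in K\}.
\]

\begin{lemma}
\label{moves}
The set $Z$ is a finite subset of $\Q(\beta)$ with at least two elements.
There is an integer $M\ge1$ with $MY=\{0\}$, $MK=\varphi(MZ)$, and
$MZ\subset\Z[\beta,\beta^{-1}]$.
\end{lemma}

\begin{proof}
The set $Y$ is a closed subsemigroup of a compact group, so it is a subgroup.
It is invariant under $\sigma^{\pm p}$, and it is proper by
Lemma~\ref{limit}(a). So some nontrivial character of $\G$ vanishes on $Y$.
Each character is a finite sum $y\mapsto\sum_ib_iy_{-i}$ with $b_i\in\Z$, and
depends only on $\sum_ib_i\beta^i$. The characters vanishing on $Y$ thus give
a nonzero $\Z[\beta^{p},\beta^{-p}]$-submodule of $\Z[\beta,\beta^{-1}]$.
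Since $\Q(\beta^p)=\Q(\beta)$, this submodule contains
$M,M\beta,\ldots,M\beta^{p-1}$ for some integer $M\ge1$. It therefore
contains every $M\beta^i$, which means that $MY=\{0\}$.

Next we claim that
\begin{equation}
\label{tails}
\sup_{h\in K}\dist(\sigma^{j}h,Y)\to0\quad\text{as $|j|\to\infty$ with
$p\mid j$.}
\end{equation}
Otherwise, by compactness, $\sigma^{j_m}h^{(m)}\to y\notin Y$ for some
$h^{(m)}\in K$ and multiples $j_m$ of $p$ with $|j_m|\to\infty$. Let
$x\in X$. By joining, there are $t^{(m)}\in W$ with
$\sigma^{j_m}t^{(m)}\to x$. The points $\sigma^{j_m}(t^{(m)}+h^{(m)})$ lie in
$X$, so $x+y\in X$. Thus $y\in Y$, a contradiction.

By \eqref{tails} there is an $R$ with $\|Mh_j\|<\eta$ for all $h\in K$ and
all $|j|\ge R$. By Lemma~\ref{round}(b), $Mh=\varphi(z)$ with $z$ in a fixed
finite subset of $\Z[\beta,\beta^{-1}]$. As $\varphi$ is injective, $MZ$ is
contained in that subset. By Lemma~\ref{limit}(b), $Z$ contains a number
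other than $0$.

It remains to show that $z/M\in Z$ for each such $h$ and $z$. The point
$y=h-\varphi(z/M)$ satisfies $My=0$. There are at most $M^d$ such points in
$\G$, because $d$ consecutive coordinates determine all earlier ones. So $y$
is periodic. Since $\sigma^j\varphi(z/M)\to0$ as $j\to+\infty$, it follows
from \eqref{tails} that $y\in Y$. Therefore
$W+\varphi(z/M)=W+h-y\subseteq X$.
\end{proof}

\subsection{Testing membership in the limit set}

For the rest of this section, definability refers to
$\langle\N,+,U,S\rangle$.

\begin{lemma}
\label{test}
There are an integer $k_1$ and sets $B_k\subset\Z$, for $k\ge k_1$, such that
the relation $n\in B_k$ is $\exists$-definable and the following hold.
\begin{itemize}
\item[(a)] If $\alpha\in\Z^\Z$ is bounded by $D_0+1/\eta$ and
$\Phi(\alpha)\in X$, then $[\alpha_0\cdots\alpha_{k-1}]\in B_k$.
\item[(b)] For each $\varepsilon>0$ there is a $J$ such that
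$\dist(\sigma^j\psi(n),X^+)<\varepsilon$ whenever $n\in B_k$, $p\mid j$, and
$J\le j\le k-J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A_k$ be the set of $n$ with $|n|\le N_k$ and
$(q(n,k),k\bmod p)\in\Gamma$. The state $q(n,k)$ is determined by which of
the numbers $n+[0^kw]$, for $w\in\Sigma^*$ with $|w|<|Q|$, belong to $S$. So
by Lemma~\ref{basic} the relation $n\in A_k$ is $\exists$-definable.

Given $\alpha$ as in (a), choose a run in $\Gamma$ with image $\Phi(\alpha)$.
Take its part between times $\ell$ and $k$, preceded by a path of length
$\ell$ from the initial vertex. The label of this path has a value
$n'\in A_k$. The integer $m=[\alpha_0\cdots\alpha_{k-1}]-n'$ is $O(U_k)$, and
by \eqref{decay} and \eqref{approx} it satisfies $\|\psi(m)_j\|<\eta$ for
$J_0\le j\le k-J_0$. Here $J_0$ is independent of $\alpha$ and $k$. By
Lemma~\ref{round}, there are constants $D_1$ and $J_1$ such that $m$ is the
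value of a word of length $k$ whose digits are bounded by $D_1$ and vanish
outside the first and last $J_1$ positions. Let $E_k$ be the set of values of
all such words, and put $B_k=A_k+E_k$ for large $k$. This is
$\exists$-definable and satisfies (a).

Each $n\in B_k$ is the value of a word with bounded digits that agrees,
except near its ends, with the label of a path in $\Gamma^+$ starting at the
initial vertex. So if $p\mid j$ and both $j$ and $k-j$ tend to infinity, then
by \eqref{approx} and compactness every limit point of $\sigma^j\psi(n)$ is
the image of a run in $\Gamma^+$. This proves (b).
\end{proof}

\subsection{Integers with prescribed digits}

We come to the main step. Below, the index $m$ is represented by $U_{mL}$.

\begin{lemma}
\label{cantor}
For each $r\in p\N$ there is a constant $B$ with the following property. For
every sufficiently large multiple $L$ of $p$, there is an
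$\exists$-definable relation $n\in C_m$ such that, for all $m\ge1$, the set
$C_m\subset\Z$ is within Hausdorff distance $B$ of
\[
\Bigl\{\lambda\Bigl(\beta^r\sum_{i=1}^ms_i\beta^{Li}\Bigr)\ :\
s_1,\ldots,s_m\in Z\Bigr\}.
\]
\end{lemma}

\begin{proof}
Replacing $W$ by $\sigma^{-r}W$ replaces $Z$ by $\beta^rZ$, so we may assume
$r=0$. No constant in this proof depends on $L$ or $m$. Put $\xi=1/(4\beta)$.

\smallskip\noindent{\it Choice of tests.}
By Lemma~\ref{limit}(c),
\[
Y=\bigcap_{x\in X}(X^+-x)\qquad\text{and}\qquad K=\bigcap_{x\in W}(X^+-x).
\]
Since $MY=\{0\}$, compactness gives a finite set $F_1\subset X$ and an
$\varepsilon_1>0$ such that, for $y\in\G$,
\begin{equation}
\label{gap}
\dist(y+x,X^+)<2\varepsilon_1\text{ for all }x\in F_1
\ \Longrightarrow\ \|My_j\|<\xi\text{ for }0\le j<p .
\end{equation}
Fix $x_0\in W$ and $\mu_0>0$ so that all points of $X$ within $2\mu_0$ of
$x_0$ lie in $W$. Choose a run for each point of $F_1\cup\{x_0\}$. Choose a
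multiple $R_0$ of $p$ so that runs agreeing on $[-R_0,R_0]$ have images less
than $\min(\mu_0,\varepsilon_1)$ apart. By Lemma~\ref{moves} and
\eqref{decay}, we can choose a multiple $R\ge2R_0+\ell$ of $p$ with
\begin{equation}
\label{tailsum}
\sum_{|j|\ge R}\ \max_{s\in Z}\|\varphi(Ms)_j\|<\xi .
\end{equation}
Since $MK=\varphi(MZ)$, compactness now gives a finite set $F_2\subset W$ and
an $\varepsilon_2>0$ such that
\begin{equation}
\label{active}
\begin{split}
&\dist(y+x,X^+)<2\varepsilon_2\text{ for all }x\in F_2\\
&\qquad\Longrightarrow\ \text{for some }s\in Z,\ \
\|My_j-\varphi(Ms)_j\|<\xi\text{ for all }|j|\le R .
\end{split}
\end{equation}
Choose $0<\mu\le\mu_0$ so that all points of $X$ within $2\mu$ of $F_2$ lie
in $W$.

Let $L$ be a large multiple of $p$. By joining, we can select the following
$L$-periodic runs in $\Gamma$, whose images $t$ we call {\it tests}.
\begin{itemize}
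\item For each $x\in F_2$, a run with $\dist(t,x)<\min(\mu,\varepsilon_2)$.
\item For each $x\in F_1$ and each multiple $j$ of $p$ in $[R,L-R]$, a run
with $\dist(t,x_0)<\mu_0$ and $\dist(\sigma^jt,x)<\varepsilon_1$. It follows
the run for $x_0$ on $[-R_0,R_0]$ and the shifted run for $x$ on
$[j-R_0,j+R_0]$.
\end{itemize}
There are finitely many tests, and each point of $X$ within $\mu$ of a test
lies in $W$. With $k=(m+1)L$ and a large integer constant $C$, let $C_m$ be
the set of $n$ such that
\[
|n|\le CU_{mL}\quad\text{and}\quad
n+[\tau_0\cdots\tau_{k-1}]\in B_k\ \text{ for the label $\tau$ of every
selected run.}
\]
This is $\exists$-definable by Lemmas~\ref{basic} and \ref{test}.

\smallskip\noindent{\it Every digit sequence occurs.}
Let $s_1,\ldots,s_m\in Z$, put $s^{(i)}=\sum_{1\le h\le i}s_h\beta^{Lh}$, and
let $t=\Phi(\tau)$ be a test. We show by induction that
$t+\varphi(s^{(i)})\in X$. This is clear for $i=0$. If it holds for $i-1$,
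then applying $\sigma^{Li}$ shows that $t+\varphi(\beta^{-Li}s^{(i-1)})\in
X$. Since $\beta^{-Li}s^{(i-1)}=O(\beta^{-L})$, this point is within $\mu$ of
$t$, so it lies in $W$. Adding $\varphi(s_i)$ keeps it in $X$, and applying
$\sigma^{-Li}$ completes the step.

Put $s=s^{(m)}$ and $n=[w_0(s)\cdots w_{k-1}(s)]$. As $L$ is large,
$w_j(s)=0$ for $j\ge k$, so $n=cs+O(1)=\lambda(s)+O(1)$. In particular
$|n|\le CU_{mL}$ for suitable $C$. Lemma~\ref{test}(a), applied to
$\tau+w(s)$, shows that $n\in C_m$.

\smallskip\noindent{\it Nothing else occurs.}
Let $n\in C_m$ and $y=\psi(n)$. By Lemma~\ref{test}(b) and \eqref{approx},
there is a constant $J>R$, divisible by $p$, such that
\[
\dist(\sigma^jy+\sigma^jt,X^+)<\min(\varepsilon_1,\varepsilon_2)
\]
for all tests $t$ and all multiples $j$ of $p$ in $[J,k-J]$. Assume $L>2J$.
Taking $j=Li$ and using \eqref{active}, we obtain $s_1,\ldots,s_m\in Z$ with
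\[
\|My_j-\varphi(Ms_i\beta^{Li})_j\|<\xi\qquad\text{whenever }|j-Li|\le R .
\]
For every other $j\in[J,k-J]$, the number $p\lfloor j/p\rfloor$ lies in
$[J,k-J]$ and at distance at least $R$ from $L\Z$. The tests of the second
kind and \eqref{gap} then give $\|My_j\|<\xi$.

Put $s=\sum_is_i\beta^{Li}$ and $e_j=M|n/c-s|\beta^{-j}/\kappa$. Together
with \eqref{tailsum}, these estimates show that
\[
\|e_j\|<2\xi=1/(2\beta)\qquad(J\le j\le k-J).
\]
Now $e_{k-J}=O(\beta^{-L})<1/2$. In this range, $e_j<1/2$ implies
$e_j=\|e_j\|<1/(2\beta)$, and hence $e_{j-1}<1/2$. By downward induction
$e_J<1/2$, so $n=cs+O(1)=\lambda(s)+O(1)$.
\end{proof}

Next we reduce to two digits and remove the bounded error. For
$\gamma\in\Q(\beta)$ and a finite set $I\subset\N$, write
\[
\langle\gamma,I\rangle=\sum_{i\in I}\lambda(\gamma\beta^{Li}).
\]

\begin{lemma}
\label{exact}
There is a positive $\delta\in\Z[\beta]$ such that, for each $r\in p\N$ and
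every sufficiently large multiple $L$ of $p$, the set of all
$\langle\delta\beta^r,I\rangle$, with $I$ a finite set of positive integers,
is $\exists$-definable.
\end{lemma}

\begin{proof}
Let $z_1>z_2$ be the two largest elements of $Z$. Choose an integer $e\ge1$
with $ez_1,ez_2\in\Z[\beta]$, and put $\delta=e(z_1-z_2)$. Write
$x_i=\lambda(\delta\beta^{r+Li})$, and $\val(\pi)=\sum_i\pi_ix_i$ for a
binary word $\pi=\pi_1\cdots\pi_m$. We have $x_i>0$ for $i\ge1$, as $L$ is
large.

Put $g_m=\sum_{i=1}^m\beta^{r+Li}$. Consider the $n\in C_m$ for which some
$\tilde n\in C_m$ satisfies
\[
|n+\tilde n-\lambda((z_1+z_2)g_m)|\le2B.
\]
By separation, the digits of $n$ and $\tilde n$ then satisfy
$s_i+\tilde s_i=z_1+z_2$, which forces $s_i\in\{z_1,z_2\}$. All such digit
sequences occur. Pass to the numbers $en-\lambda(ez_2g_m)$, add all integers
of absolute value at most $eB$, and take the union over $m$. By
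Lemma~\ref{basic} we obtain an $\exists$-definable set $E$ with
\[
\val(\{0,1\}^*)\ \subseteq\ E\ \subseteq\ \val(\{0,1\}^*)+[-B',B'],
\]
where the integer $B'$ is independent of $L$.

Let $\mathcal E(\pi)$ be the set of integers $b\in[-B',B']$ such that
$\val(\pi\zeta)+b\in E$ for some binary word $\zeta$. The set $E+B'$ is
definable from recognizable sets, so it is recognizable. Since
$\delta\beta^r\in\Z[\beta]$, the number $\val(\pi)+b+B'$ is the value of a
word obtained from $\pi$ by an $L$-uniform morphism, after a fixed prefix of
length $L$. Hence $\{\pi:\val(\pi)+b\in E\}$ is regular for each $b$. In the
definition of $\mathcal E(\pi)$ we may therefore restrict $|\zeta|$ by a bound
$\ell_2$ that does not depend on $\pi$.

Extending $\pi$ can only shrink $\mathcal E(\pi)$, which always contains $0$.
So there is a word $u$ with $\mathcal E(u\pi)=\mathcal E(u)$ for all $\pi$.
Let $b^-$ and $b^+$ be the least and greatest elements of $\mathcal E(u)$.
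Let $E'$ be the set of $n\in E$ such that
\begin{itemize}
\item[(i)] $n+(1-2u_i)x_i\in E$ for $1\le i\le|u|$; and
\item[(ii)] for some $m\ge|u|$ with $n\le\val(1^m)+B'$, there are binary
words $\zeta^+$ and $\zeta^-$ of length at most $\ell_2$ with
$n+\val(0^m\zeta^\pm)+b^\pm\in E$.
\end{itemize}
This set is $\exists$-definable and contains every $\val(u\pi)$. Conversely,
let $n=\val(\pi)+b\in E'$ with $|b|\le B'$. By separation, the inequality in
(ii) lets us take $|\pi|=m$, and (i) says that $\pi$ begins with $u$. By
separation again, (ii) says that both $b+b^+$ and $b+b^-$ lie in
$\mathcal E(\pi)=\mathcal E(u)$. Hence $b=0$, and $E'=\val(u\{0,1\}^*)$.
Finally, $\val(\{0,1\}^*)$ is a finite union of translates of $E'$.
\end{proof}

\subsection{Simulating automata}

We still need to shift a sequence of digits. In an integer base this is
multiplication by a constant. Here we use a linear relation among powers of
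$\beta$ instead. The encoding of runs at the end is the usual one; compare
\cite{St}.

\begin{proof}[Proof of Theorem~\ref{master}]
The numbers $\gamma_j=\delta\beta^{pj}$, $0\le j<d$, form a basis of
$\Q(\beta)$. The coordinates of $\delta\beta^{pN}$ in this basis have the
form $\operatorname{Tr}(z\beta^{pN})$ with fixed $z\ne0$, so they are all
nonzero for large $N$. Fix such an $N$ and put $\gamma_d=\delta\beta^{pN}$.
Then $\sum_{j=0}^db_j\gamma_j=0$ for some integers $b_j$, and no proper
nonempty subsum vanishes.

Take $L$ so large that Lemma~\ref{exact} applies to all the $\gamma_j$. For
finite sets $I_j$ of positive integers and large $L$, separation gives
\[
\sum_{j=0}^db_j\langle\gamma_j,I_j\rangle=0\iff I_0=I_1=\cdots=I_d .
\]
So the set of tuples $(\langle\gamma_j,I\rangle)_{0\le j<d}$, with a common
$I$, is $\exists$-definable. By optionally adding a constant tuple we may
also allow $0\in I$. Since $\langle\gamma,I\rangle$ is $\Q$-linear in
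$\gamma$, the relation
\begin{equation}
\label{sets}
\Bigl\{\Bigl(\sum_{i\in I}U_{Li},\ \sum_{i\in I}U_{Li+1},\ \ldots,\
\sum_{i\in I}U_{Li+L}\Bigr)\ :\ I\subset\N\text{ finite}\Bigr\}
\end{equation}
is $\exists$-definable.

Code $I$ by the first coordinate in \eqref{sets}. The last coordinate is then
the code of $I+1$. For large $L$ we have $U_{L(i+1)}>2\sum_{h\le i}U_{Lh}$,
so the codes of $I$ and $I'$ add up to the code of $I''$ exactly when $I''$
is the disjoint union $I\sqcup I'$. Thus existential formulas can quantify
over finite sets, and express shifts and disjoint unions.

Now take a DFA for a recognizable relation, reading $L$ digits of each
coordinate at a time. Introduce a finite set $I_e$ for each transition $e$,
and a finite set $F_q$ for each state $q$, with $F_q=\emptyset$ unless $q$ is
accepting. Put $O_q=\{0\}$ if $q$ is initial and $O_q=\emptyset$ otherwise.
For every $q$, require that
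\[
F_q\ \sqcup\bigsqcup_{e\text{ leaving }q}I_e\ =\
O_q\ \sqcup\bigsqcup_{e\text{ entering }q}(I_e+1).
\]
By induction on time, these equations say that there is a single path from
the initial state, using $e$ exactly at the times in $I_e$, which continues
until it is in a state $q$ at a time in $F_q$. The sets are finite, so this
happens, and the path is accepting. The integer it reads in the $h$th
coordinate is
\[
\sum_e\ \sum_{0\le r<L}e_{h,r}\sum_{i\in I_e}U_{Li+r},
\]
where $e_{h,r}$ is the corresponding digit of the label of $e$. This is a
fixed linear combination of coordinates of \eqref{sets}.
\end{proof}

\section{The Tribonacci word and other words}
\label{conseq}

We first record the consequence for complexity.

\begin{lemma}
\label{pspace}
An expansion of $\langle\N,+\rangle$ by finitely many recognizable relations
or functions has its existential theory in PSPACE. If it is
$\exists$-complete, that theory is PSPACE-complete.
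\end{lemma}

\begin{proof}
Using new variables and repeated doubling, rewrite a sentence so that it has
polynomially many atoms, each an instance of one of finitely many
recognizable relations. Guess the digits of a solution one position at a
time, storing one automaton state for each atom. By Savitch's theorem this
gives the upper bound.

For the lower bound, fix a deterministic linear-space Turing machine with a
PSPACE-complete language. Write its successive configurations, each of length
$m$ including endmarkers, as one string $s$. Then $s_{i+m}$ is a fixed
function of $s_{i-1}s_is_{i+1}$, and endmarkers are simply copied. Code
strings by integers, with one block of digits of fixed length for each
symbol. We use blocks containing a single $1$, far from both ends, so that
all codes are greedy. The following relations on codes are recognizable:
$x$ begins with a given symbol; $y$ is $x$ without its first symbol; each
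symbol $y_i$ of $y$ is obtained by the local rule from $x_{i-1}x_ix_{i+1}$;
and $x$ contains the accepting state. Each has a fixed existential
definition.

Now assert that there are strings $x^{(0)},\ldots,x^{(m)}$, each obtained from
the previous one by deleting its first symbol, such that the deleted symbols
spell the initial configuration, $x^{(m)}$ is obtained from $x^{(0)}$ by the
local rule, and $x^{(0)}$ contains the accepting state. This sentence has
polynomial size, and it is true exactly when the machine accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
The set $H_j$ has bounded gaps, and by \eqref{bohr} the set $\beta H_j$ is
not dense modulo $1$ for large $j$. By Theorems~\ref{cassini} and
\ref{master}, $\langle\N,+,U,H_j\rangle$ is $\exists$-complete. Both $U$ and
$H_j$ have quantifier-free definitions in $\BA_U$. Now apply
Lemma~\ref{pspace}.
\end{proof}

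\begin{proof}[Proof of Theorem~\ref{words}, sufficiency]
Suppose that none of the sets $\{n:{\bf x}[n]\ne{\bf x}[n+p]\}$ is sparse.
Let $j$ be large and put $m=U_j$. We claim that some factor $u$ of length $m$
has least period greater than $m/3$, and a set of starting positions $S$ that
is not sparse. Suppose not, and put $p=m!$. For $n$ outside a sparse set, the
factors of length $m$ starting at $n,n+1,\ldots,n+p$ all have least period at
most $m/3$. By the Fine--Wilf theorem, applied to their overlaps, these least
periods are equal. Hence ${\bf x}[n]={\bf x}[n+p]$, contrary to hypothesis.

Fix an automaton with output, say with $e$ states, that computes
${\bf x}[[w]]$ for words $w$ over $\Sigma_0$ with $[w]\ge0$, reading the most
significant digit first. If $h\in H_j$ and $0\le i<2m$, then $h+i$ is
represented by a word in $\Sigma_0^j$ of value $i$, followed by the high
digits of $h$. So ${\bf x}[h..h+2m-1]$ is determined by the state reached on
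those high digits, and takes at most $e$ values. In each of these words, $u$
starts at no more than three of the first $m$ positions. Thus $S$ is
contained in $3e$ translates of $H_j$. By \eqref{bohr}, $\beta S$ lies in
$3e$ arcs of length $O(\rho^j)$, so it is not dense for large $j$.

The set $S$ has a quantifier-free definition in $\WA_{\bf x}$. Apply
Theorems~\ref{cassini} and \ref{master} and Lemma~\ref{pspace}.
\end{proof}

Necessity is proved after Lemma~\ref{mid} below.

\begin{proof}[Proof of Theorem~\ref{trib}]
The word $\bf T$ has no fourth powers, and the orders of its cubes are
exactly the Tribonacci numbers $7,13,24,\ldots$. These results are due to
Glen \cite{Gl}, and were proved mechanically in \cite[\S3.1]{MS}. By the
first, Theorem~\ref{words} applies to $\bf T$. By the second,
\[
n\in U\iff n\in\{1,2,4\}\ \vee\
\bigl(n>0\ \wedge\ \exists i\ \EqFac(i,i+n,2n)\bigr).
\]
The complement of $U$ is then $\exists$-definable too, by
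Lemma~\ref{basic}(a). The conditions ${\bf T}[n]=0,1,2$ are expressed by
$\EqFac(n,0,1)$, $\EqFac(n,1,1)$, and $\EqFac(n,3,1)$. So
$\langle\N,+,\EqFac\rangle$ is $\exists$-complete, and Lemma~\ref{pspace}
applies.

In Fibonacci representation, ${\bf f}[n]=1$ if and only if $n>0$ and
$V_U(n)=1$. The claims about $\bf f$ therefore follow from
Theorem~\ref{main}(b), proved in the next section, and the NP-hardness of
integer programming.
\end{proof}

\begin{remark}
Theorem~\ref{words} also applies to the $k$-bonacci word for every $k\ge3$,
and to the binary Tribonacci word of \cite[\S5]{MS}, whose critical exponent
is $13/2$.
\end{remark}

\section{Integers and quadratic units}
\label{except}

We now turn to the exceptional bases. For quadratic units we begin by
describing $V_U$ in terms of intervals. Write $z'$ for the conjugate of
$z\in\Q(\beta)$. The kernel of $\lambda$ on $\Z[\beta]$ is generated by
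$\omega=\beta-U_1$. Put $I=[-|\omega'|/2,|\omega'|/2)$. Each integer $n$ has
a unique {\it lift} $\hat n\in\Z[\beta]$ with $\lambda(\hat n)=n$ and
$\hat n'\in I$.

\begin{lemma}
\label{window}
Let $\beta$ be a quadratic unit. There are an integer $j_0$ and a bounded
interval $\Omega$, with endpoints in $\Z[\beta]$, such that the following
hold for $n\ge1$.
\begin{itemize}
\item[(a)] For $j\ge j_0$, the lift of $U_j$ is $\beta^j$, and $V_U(n)=U_j$
if and only if $\hat n'\in(\beta')^j(\Omega\setminus\beta'\Omega)$.
\item[(b)] For $j<j_0$, we have $V_U(n)=U_j$ if and only if $\hat n'$ lies in
a certain finite union of intervals with endpoints in $\Q(\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a word $w$ over $\N$ {\it admissible} if $v(w_0\cdots w_{m-1})<\beta^m$
for all $m\le|w|$. Burd\'{\i}k, Frougny, Gazeau, and Krejcar \cite{BFGK}
showed that the values $v(w)$ of admissible words are exactly the
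$z\in\Z[\beta]$ with $z\ge0$ and $z'\in\Omega$. Here $\Omega=(-1,\beta)$ if
$\beta\beta'=-1$, and $\Omega=[0,\beta)$ if $\beta\beta'=1$.

Both admissible and greedy words have bounded digits. For words with such
digits, $z=\beta^m-v(w_0\cdots w_{m-1})$ has bounded conjugate, so $z$ is
either $0$ or bounded away from $0$. Hence $\lambda(\beta^jz)$ has the sign
of $z$ for all large $j$, uniformly in $w$ and $m$. For such $j$, the word
$w$ is admissible if and only if $0^jw$ is greedy. Since $\beta$ is a unit,
\[
H_j=\{\lambda(z)\ :\ z\in\Z[\beta],\ z\ge0,\ z'\in(\beta')^j\Omega\}.
\]
For large $j$, the interval $I$ contains $(\beta')^j$ and $(\beta')^j\Omega$.
Moreover $\hat 0=0$, and if $n\ge1$ and $\hat n'\in(\beta')^j\Omega$, then
$c\hat n=n-c'\hat n'>0$. So for $j\ge j_0$ and $n\ge0$, we have $n\in H_j$ if
and only if $\hat n'\in(\beta')^j\Omega$. This gives (a).

If $n\notin H_{j_0}$, let $m$ be the least positive integer with
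$n-m\in H_{j_0}$. Then $m$ is the value of the $j_0$ lowest digits of $n$, so
$m<U_{j_0}$ and $V_U(n)=V_U(m)$. It is also the least positive integer with
$\hat n'-m\in(\beta')^{j_0}\Omega+\Z\omega'$. This gives (b).
\end{proof}

\subsection{Expressive power}

Haase and R\'o\.zycki \cite{HR} separated existential from full B\"uchi
arithmetic in an integer base by estimating growth rates. We use a convexity
argument that covers all the cases we need.

\begin{lemma}
\label{mid}
Let $U$ be any Pisot numeration system, and let $f:\N\to\N$ have a
recognizable graph. Suppose that $\{0,\ldots,N\}$ can be colored with
$(\log N)^{O(1)}$ colors so that, whenever $a$ and $b$ have the same color,
$a+b$ is even and $f(a)=f(b)=f((a+b)/2)$. Then $\langle\N,+,f\rangle$ is not
$\exists$-complete.
\end{lemma}

\begin{proof}
For large $L$, the set $E$ of all finite sums of distinct terms $U_{Li}$ is
recognizable, is not sparse, and contains no nonconstant three-term
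arithmetic progression. Suppose $E$ is $\exists$-definable. Then it is a
finite union of projections of solution sets of systems of linear equations,
linear inequalities, and conditions $f(y)=z$. These solution sets are
recognizable. By the pumping lemma, each $n\le N$ in $E$ extends to a
solution with entries $O(N)$.

Since $E$ is not sparse, two distinct elements of $E$ extend to solutions of
the same system whose corresponding entries have the same colors. The
midpoint of these solutions is again a solution. This gives a three-term
progression in $E$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{words}, necessity]
Suppose $E_p=\{n:{\bf x}[n]\ne{\bf x}[n+p]\}$ is sparse. Let $f(n)$ encode
${\bf x}[n]$ and whether $n\in U$. Divide $\{0,\ldots,N\}$ into the single
points of $E_p\cup U$ and the intervals between them. Color $n$ by its part
and its residue modulo $2p$, and apply Lemma~\ref{mid}.
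\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b), first assertion]
We apply Lemma~\ref{mid} to $f=V_U$, giving $0$ a color of its own. If
$\beta$ is an integer, color $n$ by $V_U(n)$ and by $n/V_U(n)$ modulo
$2\beta$. If $\beta$ is a quadratic unit, color $n$ by $V_U(n)$, by the
interval of Lemma~\ref{window} containing $\hat n'$, and by $\hat n$ modulo
$2\Z[\beta]$. In this case, if $a$ and $b$ have the same color, then
$(\hat a+\hat b)/2$ is the lift of $(a+b)/2$, and its conjugate lies in the
same interval. Both colorings use $O(\log N)$ colors.
\end{proof}

\subsection{Membership in NP}

Let $\beta$ be a quadratic unit. A {\it sign system} has unknowns
$z=(z_1,\ldots,z_m)\in\Z[\beta]^m$, some of which are required to be powers
of $\beta$. It lists affine forms $f$ with coefficients in $\Z[\beta]$, and
prescribes the signs ($-$, $0$, or $+$) of some of the numbers $f(z)$ and
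$f(z)'$.

\begin{lemma}
\label{np}
Solvability of sign systems is in NP.
\end{lemma}

\begin{proof}
Make the forms linear by adding a coordinate $z_0=\beta^0$, and include all
coordinate forms in the list. Let $s$ be the number of forms. Call a number,
vector, or matrix over $\Q(\beta)$ {\it short} if its bit size is polynomial
in the size of the system. Given a solution $z$, we construct one with a
short description.

\smallskip\noindent{\it Few terms.}
The {\it span} of a nonzero $x\in\Z[\beta]$ is the interval
$[-\log_\beta|x'|,\log_\beta|x|]$, which is nonempty since $|xx'|\ge1$. As
$\beta$ is a unit, $x\beta^{-j}/\kappa$ has integral trace for every $j$. So
$\|\varphi(x)_j\|=O(\min(|x|\beta^{-j},|x'|\beta^j))$. By
Lemma~\ref{round}(a), $x$ has an expansion in powers of $\beta$ with bounded
digits, supported within a bounded distance of its span. Expand each $z_i$ in
this way, using a single term for the coordinates required to be powers.

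Call the endpoints of the spans of the nonzero $f(z)$ {\it markers}. There
are at most $2s$ of them. Let $R$ be a polynomially bounded threshold, to be
fixed below. The integers at distance more than $R$ from all markers form two
unbounded intervals, which carry no digits, and at most $2s$ bounded
intervals, which we call {\it gaps}.

Consider a gap $[a,b]$, and let $y$ be the part of the vector $z$ with
exponents in it. Let $f$ be a form such that $f(z)=0$ or the span of $f(z)$
does not contain the gap. Write $f(z)=x_-+f(y)+x_+$, where $x_-$ and $x_+$
come from the digits below and above the gap. For a short integer $E$,
independent of $R$,
\[
|x_-|\le E\beta^a,\quad |f(y)|\le E\beta^b,\quad
|f(y)'|\le E\beta^{-a},\quad |x_+'|\le E\beta^{-b}.
\]
If $f(z)=0$ or its span is below the gap, then $|f(z)|\le\beta^a$. It follows
that $\beta^{-a}(f(y)+x_+)$ and $\beta^{-b}x_+$, together with their
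conjugates, are bounded by $2E+1$. If the span is above the gap, then
$|f(z)'|\le\beta^{-b}$, and the same holds for $\beta^{-b}(x_-+f(y))$ and
$\beta^{-a}x_-$. In both cases
\begin{equation}
\label{two}
f(y)=\beta^aq_1+\beta^bq_2\qquad\text{with }q_1,q_2\in\Z[\beta]
\text{ short.}
\end{equation}

Let $F$ be the matrix of all these forms. Linear algebra gives a short matrix
$F^-$ with $FF^-F=F$. Let $N_0$ be a short common denominator of its entries.
Choose a short vector $y_0$ over $\Z[\beta]$ with
$y\equiv\beta^ay_0\pmod{N_0}$, and put
\[
\tilde y=\beta^ay_0+F^-F(y-\beta^ay_0).
\]
Then $\tilde y$ has entries in $\Z[\beta]$ and $F\tilde y=Fy$. By
\eqref{two}, $\tilde y=\beta^au_1+\beta^bu_2$ for short vectors $u_1,u_2$,
with bounds independent of $R$.

Replace $y$ by $\tilde y$ in every gap. This affects $f(z)$ only through the
gaps contained in its span. Each such gap changes $f(z)$ by at most
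$E_1\beta^b\le E_1\beta^{-R}|f(z)|$, and $f(z)'$ by at most
$E_1\beta^{-a}\le E_1\beta^{-R}|f(z)'|$, where $E_1$ is short and independent
of $R$. Choose $R$ with $\beta^R>2sE_1$. Then all signs are preserved. The
coordinates required to be powers do not change, because their spans are
points. We now have a solution
\begin{equation}
\label{sparse}
z=\sum_{i=1}^ru_i\beta^{k_i},\qquad k_1<\cdots<k_r,
\end{equation}
with polynomially many terms and short vectors $u_i$ over $\Q(\beta)$. Each
power coordinate is written as a single term, and some $k_i$ is $0$.

\smallskip\noindent{\it Small exponents.}
We finish with the usual gap argument for sparse polynomials (compare
\cite{Le}). Let $N$ be a short common denominator of the $u_i$, and let $E_2$
be a short bound for all the sums $\sum_i|f(u_i)|$ and $\sum_i|f(u_i)'|$.
Choose a polynomially bounded $R_1$ with $\beta^{R_1}>N^2E_2^2$. Split
\eqref{sparse} into {\it clusters} wherever $k_{i+1}-k_i>R_1$.

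Suppose a cluster with least exponent $k$ contributes $x\ne0$ to $f(z)$. Then
$|xx'|\ge N^{-2}$ and $|x'|\le E_2\beta^{-k}$, so $|x|\ge\beta^k/(N^2E_2)$.
This exceeds the total contribution of all lower clusters. Hence the highest
cluster with nonzero contribution determines the sign of $f(z)$.
Symmetrically, the lowest one determines the sign of $f(z)'$.

There is a positive even integer $g\le2N^2$ with $\beta^g\equiv1\pmod N$. If
$k_{i+1}-k_i>R_1+g$, reduce this difference by $g$, by moving the exponents
on the side not containing $0$. This preserves integrality, the powers, and
all signs. Repeating, we make all $k_i$ short.

The certificate is \eqref{sparse}, with exponents in binary. Integrality is
checked by modular exponentiation. The signs are checked by evaluating each
cluster exactly, after factoring out its least power of $\beta$; a cluster
has polynomial width.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b), second assertion]
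Hardness follows from integer programming. For integer $\beta$, membership in
NP is the theorem of \cite{GHW}. Let $\beta$ be a quadratic unit. By naming
subterms, guessing the truth values of atoms, and adding slack variables, we
reduce to a system of linear equations over $\N$ and conditions $V_U(n)=y$.
Replace each unknown $n$ by its lift, subject to $\hat n'\in I$.

For a suitable constant $C$, the condition $n\ge0$ says that $\hat n\ge C$ or
that $\hat n$ belongs to a fixed finite set. An equation $\sum b_in_i=b$ says
that $\sum b_i\hat n_i-b=t\omega$ for an integer $t$. Taking conjugates shows
that $t=O(|b|+\sum|b_i|)$, so we can guess $t$. By Lemma~\ref{window}, the
condition $V_U(n)=y$ splits into finitely many cases. Either $y$ is a
constant and $\hat n'$ lies in a fixed interval, possibly a point; or
$\hat y$ is a power of $\beta$, $\hat y\ge\beta^{j_0}$, and
$\hat n'\in\hat y'(\Omega\setminus\beta'\Omega)$. After guessing the cases
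and the relevant signs, including that of $\hat y'$, and clearing
denominators, we have a sign system of polynomial size. Apply
Lemma~\ref{np}.
\end{proof}

\section{What remains to be done}

We close with three problems that our results leave open.

\begin{itemize}
\item Our proof uses compactness, and does not exhibit a formula for
\eqref{sets}. One can be found by enumeration, because the theory is
decidable, and the translation of automata into existential formulas is then
mechanical. Is there a short formula in the Tribonacci case?

\item Theorem~\ref{trib} separates the Tribonacci and Fibonacci problems in
the worst case, provided that NP $\ne$ PSPACE. It does not account for the
size of any particular intermediate automaton in \cite{MS}. Can those sizes
be predicted from the growth of $t_S$?

\item Theorem~\ref{words} concerns unary predicates. What is the
corresponding classification of recognizable relations of higher arity, for a
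base that is not exceptional?
\end{itemize}

\end{document}
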